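# Lower bounds for stationary doubly stochastic block iterative algorithms for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly stochastic block iterative algorithm of Du and Sun compresses the residual with $p$ sampling vectors and moves the iterate along $q$ others. We show that the costs of the two samplings multiply. We consider stationary iterations whose sampling vectors are selected from lists generated independently of the coefficient matrix, such as coordinate or Gaussian vectors. Everything else may depend on the whole matrix. We construct $n\times n$ matrices with condition number at most $\kappa$ on which every mean square convergence factor $1-\delta$ satisfies $\delta\le pq/(n^2\kappa^2)$, up to polylogarithmic factors, if the mean sampled step is a Landweber step. Uniform sampling attains this bound. Arbitrary block solves, including pseudoinverses, can gain at most one factor of $\kappa$. Both bounds persist with an auxiliary vector and a coarse space of dimension $d$. We assume that $n$ is large and even, that $\kappa$ is at least polylogarithmic, and that $p,q,d$ are smaller than $n$ by a polylogarithmic factor. For $d=n$ the bounds fail.

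## 1 Introduction

Consider a linear system
$$Ax=b,\qquad A\in\mathbb R^{n\times n}\ \text{nonsingular}.$$
The randomized Kaczmarz algorithm [16] samples equations, and randomized coordinate descent [11] samples unknowns. The doubly stochastic Gauss–Seidel algorithm [14] and its block version [6] sample both. Du and Sun [7] unified these methods in the doubly stochastic block iterative (DSBI) algorithm
$$x^k=x^{k-1}-\alpha TT^\top A^\top SS^\top(Ax^{k-1}-b),\qquad \mathbb E[TT^\top A^\top SS^\top]=A^\top,$$
where $S\in\mathbb R^{n\times p}$ and $T\in\mathbb R^{n\times q}$ are random. They proved linear convergence in the mean square sense [7, Theorem 4], and Han and Xie [10, Theorem 4.5] sharpened the estimate. For uniform sampling and condition number $\kappa$, the sharper estimate gives $O(n^2\kappa^2/(pq))$ iterations per digit of accuracy. Each of the two samplings thus contributes its own factor, $n/p$ or $n/q$.

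The DSBI framework allows $S$ and $T$ to be dependent, continuous, and tuned to $A$, so one may hope to avoid this product. The lower bounds we know of do not exclude that. Those in [17] concern particular sampling rules for positive definite systems. The matrix–vector bounds of [5] and the sampling and query bounds of [3] count the work needed to learn about $A$, so they do not apply when the distribution is designed with $A$ in hand. In this paper, we prove that the product is unavoidable in a class of algorithms that may use complete knowledge of $A$.

*Main theoretical results.* Section 2 defines $(p,q,d)$-algorithms. They replace $\alpha TT^\top A^\top SS^\top$ by $G=TKS^\top$ with an arbitrary $K$, and they may keep an auxiliary vector of length $d$. Their steps are independent and identically distributed. The columns of $S$ and $T$ are selected from a list of $m$ vectors whose distribution does not depend on $A$. Put $L=\lceil\log(mn\kappa)\rceil$ and assume that
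$$n\text{ is even and sufficiently large},\qquad \kappa\ge L^{40},\qquad 1\le p,q\le n/L^{40},\qquad 0\le d\le n/L^{40}.\tag{1}$$
We construct a matrix with condition number at most $\kappa$ on which the following hold for an absolute constant $c_0$ (Theorem 12).

1. If $\mathbb E[G]$ is a multiple of $A^\top$, as in the DSBI algorithm, then every mean square convergence factor $1-\delta$ satisfies $\delta\le L^{c_0}pq/(n^2\kappa^2)$.
2. Without any condition on $\mathbb E[G]$, we have $\delta\le L^{c_0}pq/(n^2\kappa)$.

Both bounds are attained up to the factor $L^{c_0}$ with $d=0$ (Theorem 2). In contrast, an auxiliary vector of length $n$ allows any $\delta<\min\{p,q\}/n$ (Remark 3).

The idea of the proof is as follows. By subsampling a fast algorithm, we obtain a sparse plus low-rank matrix $Y$ such that $YA$ has many large eigenvalues and none far to the left of the imaginary axis. For a fixed $Y$ and a random $A$, eigenvalue repulsion makes this so unlikely that a union bound over $Y$ is possible. This resembles Valiant's counting argument for matrix rigidity [18]. Counting parameters alone is not enough here, because almost every matrix can be given a positive spectrum by a diagonal multiplier [9]. We must also use the variance of the iteration.

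*Organization of the paper.* Section 2 defines the algorithms and gives the upper bounds. Section 3 proves three estimates for Gaussian matrices. Section 4 constructs the coefficient matrix and proves the lower bounds. Section 5 contains concluding remarks.

*Notation.* We write $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ for singular values, $\|Y\|$ and $\|Y\|_F$ for the spectral and Frobenius norms, and $\operatorname{cond}(Y)=\|Y\|\|Y^{-1}\|$. For real $t\ge0$, let
$$s_t(Y)=\sigma_{\lfloor t\rfloor+1}(Y)=\min\{\|Y-R\|:\operatorname{rank}R\le t\}.$$
We use without comment the inequalities
$$s_{t+u}(Y+Z)\le s_t(Y)+s_u(Z),\qquad s_{t+u}(YZ)\le s_t(Y)s_u(Z),\qquad t\,s_t(Y)^2\le\|Y\|_F^2.$$
We put $\varepsilon=pq/n^2$. The letter $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ are absolute. The relation $a\lesssim a'$ means $a\le L^{O(1)}a'$.

*Preliminary.* Besides Gaussian concentration for Lipschitz functions, we use the following known results.

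**Lemma 1.**

(a) [1] *If $W=\sum_i y_iy_i^\top\in\mathbb R^{n\times n}$, there are weights $a_i\ge0$, at most $4n$ of them nonzero, such that $W/9\preceq\sum_i a_iy_iy_i^\top\preceq W$.*

(b) [19, 13] *Any $N$ polynomials of degree at most $e$ in $\nu$ real variables realize at most $(O(eN))^\nu$ sign vectors in $\{-,0,+\}^N$.*

(c) [4, 15] *Let $Z$ be an $i\times j$ standard Gaussian matrix with $i\ge j$. Then $\mathbb E\|Z\|\le\sqrt i+\sqrt j$. Each of the inequalities $\|Z\|\le\sqrt i+\sqrt j+t$ and $\sigma_j(Z)\ge\sqrt i-\sqrt j-t$ fails with probability at most $e^{-t^2/2}$. If $i=j$, then $\mathbb P(\sigma_j(Z)\le t/\sqrt j)=O(t)$.*

## 2 Doubly stochastic block iterative algorithms

Let $\mathcal D$ be a distribution on lists of $m$ vectors in $\mathbb R^n$. The list may be fixed, such as the columns of $I$, or random, such as $m$ Gaussian vectors. A *$(p,q,d)$-algorithm over $\mathcal D$* starts from an arbitrary $x^0$ and from $z^0=0\in\mathbb R^d$, and computes
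$$\begin{aligned}z^k&=K_1(Ax^{k-1}-b)+K_2z^{k-1},\\ x^k&=x^{k-1}-G(Ax^{k-1}-b)+K_3z^{k-1}+Cz^k,\qquad G=TKS^\top.\end{aligned}\tag{2}$$
The matrix $C\in\mathbb R^{n\times d}$ is fixed. A list and the matrices $S,T,K,K_1,K_2,K_3$ are drawn jointly, independently in each iteration, from one distribution. We require only that:

- the list has distribution $\mathcal D$;
- the $p$ columns of $S$ and the $q$ columns of $T$ belong to the list;
- $G,K_1,K_2,K_3$ have finite second moments.

Otherwise $C$ and the joint distribution may depend on $A$ in any way. The algorithm is of *Landweber type* if $\mathbb E[G]=\alpha A^\top$ for some scalar $\alpha$. It *has rate* $\delta\in(0,1)$ if, for some finite $\beta$ and all $k$ and $x^0$,
$$\mathbb E\|x^k-A^{-1}b\|^2\le\beta(1-\delta)^k\|x^0-A^{-1}b\|^2.$$
No bound on $\beta$ is assumed.

The DSBI algorithm is the case $d=0$, $K=\alpha T^\top A^\top S$, with any scaling of the sampling vectors absorbed into $K$. The choice $K=(S^\top AT)^\dagger$ gives exact block solves. The choice $K_1=-(AC)^\dagger(I-AG)$, $K_2=0$, $K_3=0$ adds an exact correction from the coarse space $\operatorname{ran}C$ after every step.

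### 2.1 Uniform sampling

Let $\mathcal I$ and $\mathcal J$ be independent uniform subsets of $\{1,\dots,n\}$ of sizes $p$ and $q$. Let $P_{\mathcal I}$ and $P_{\mathcal J}$ be the corresponding coordinate projectors.

**Theorem 2.** *Let $\operatorname{cond}(A)\le\kappa$ and $1\le p,q\le n$, and let $Q$ be the orthogonal polar factor of $A$. With $d=0$, the DSBI step $G=\|A\|^{-2}P_{\mathcal J}A^\top P_{\mathcal I}$ has every rate below $\varepsilon/\kappa^2$. The step $G=\|A\|^{-1}P_{\mathcal J}Q^\top P_{\mathcal I}$ has every rate below $\varepsilon/\kappa$.*

*Proof.* Scale so that $\|A\|=1$. Take $X=I$ in the first case and $X=(A^\top A)^{1/2}$ in the second. In both cases $X\,\mathbb E[G]=\varepsilon A^\top$ and $\mathbb E[G^\top XG]\preceq\mathbb E[G^\top G]\preceq\varepsilon I$. Hence
$$\mathbb E[(I-GA)^\top X(I-GA)]\preceq X-\varepsilon A^\top A.$$
Finally, $A^\top A\succeq X/\kappa^2$ in the first case and $A^\top A\succeq X/\kappa$ in the second. ∎

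The first assertion is a case of [10, Theorem 4.5]. The second requires the polar factor, and we use it only to show that the general lower bound is sharp.

**Remark 3.** Take $d=n$ and let $z$ estimate the residual:
$$x^k=x^{k-1}-P_{\mathcal J}A^{-1}z^{k-1},\qquad z^k=z^{k-1}-AP_{\mathcal J}A^{-1}z^{k-1}-P_{\mathcal I}u^{k-1},$$
where $u^k=z^k-(Ax^k-b)$. Each step reads $p$ residuals and changes $q$ unknowns. With $e^k=x^k-A^{-1}b$, we have $u^k=(I-P_{\mathcal I})u^{k-1}$ and
$$\mathbb E\|e^k\|^2=(1-q/n)\,\mathbb E\|e^{k-1}\|^2+(q/n)\,\mathbb E\|A^{-1}u^{k-1}\|^2.$$
So this algorithm has every rate below $\min\{p,q\}/n$.

### 2.2 A one-step inequality

The next lemma removes the auxiliary vector at the cost of $d$ dimensions.

**Lemma 4.** *If a $(p,q,d)$-algorithm has rate $2\delta$, there are $X\succ0$ and an orthogonal projector $\Pi$ of corank at most $d$ such that*
$$\mathbb E\|(I-X^{1/2}GAX^{-1/2})y\|^2\le(1-\delta)\|y\|^2\qquad\text{for all }y\in\operatorname{ran}\Pi.\tag{3}$$

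*Proof.* Take $b=0$. Run (2) from an arbitrary pair $(x,z)$ and put $f(x,z)=\sum_{k\ge0}(1-\delta)^{-k}\mathbb E\|x^k\|^2$. The set $\mathcal R$ where $f$ is finite is a subspace containing $\mathbb R^n\times\{0\}$. On it, $f$ is a positive semidefinite quadratic form, and
$$\mathbb Ef(x^1,z^1)=(1-\delta)\big(f(x,z)-\|x\|^2\big).$$

Let $\mathcal Z=\mathcal R\cap\{(Cz,z):z\in\mathbb R^d\}$, and define $X_0\succeq0$ by
$$x^\top X_0x=\min_{v\in\mathcal Z}f((x,0)+v).$$
Let $\mathcal E$ consist of those $x$ for which $(x,0)$ is $f$-orthogonal to $\mathcal Z$. It has codimension at most $d$, and $x^\top X_0x=f(x,0)$ on $\mathcal E$.

If we start from $(x,0)$, then $(x^1,z^1)-((I-GA)x,0)=(Cz^1,z^1)$ lies in $\mathcal Z$ almost surely. Therefore
$$\mathbb E\|X_0^{1/2}(I-GA)x\|^2\le(1-\delta)(x^\top X_0x-\|x\|^2)\qquad(x\in\mathcal E).$$
Take $X=X_0+\eta I$ with $\eta>0$ small, and let $\Pi$ project onto $X^{1/2}\mathcal E$. ∎

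## 3 Three estimates for Gaussian matrices

In this section $\Gamma$ is $n\times n$ with independent $N(0,1/n)$ entries. The matrices $Y,Z,F$ are fixed and $n\times n$, and $F$ is invertible. We need failure probabilities whose logarithms are nearly quadratic in $n$.

### 3.1 Singular values

**Lemma 5.** *For $1\le t<n$, with probability at least $1-2e^{-ct^2}$,*
$$s_{t/100}(Y\Gamma Z)\ge\sqrt{t/(2n)}\;s_t(Y)s_t(Z).$$

*Proof.* Let $j=\lfloor t\rfloor+1$. After compressing to the leading $j$ singular directions of $Y$ and $Z$, it suffices to show that $s_{t/100}(\Gamma_0)^2\ge j/2$ for a standard Gaussian $j\times j$ matrix $\Gamma_0$.

The Euclidean norm of its $\lfloor t/100\rfloor$ largest singular values is a 1-Lipschitz function with mean at most $\sqrt{j/100}\cdot2\sqrt j=j/5$. With the stated probability, this norm is at most $j/4$ and $\|\Gamma_0\|_F\ge3j/4$. Then $j\,s_{t/100}(\Gamma_0)^2\ge9j^2/16-j^2/16$. ∎

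### 3.2 Powers

The next proof reveals $\Gamma$ one vector at a time, a standard device in matrix–vector lower bounds (see [5, Section 3]).

**Lemma 6.** *Let $g,\ell$ be positive integers with $2(\ell+1)g\le u<n$. With probability at least $1-e^{-\ell gu/8}$,*
$$\prod_{i\le g}\sigma_i\big((F\Gamma)^\ell\big)\ge\big(c\sqrt{u/n}\;s_u(F)\big)^{\ell g}.$$

*Proof.* Put $B=F\Gamma$ and fix orthonormal vectors $v_1,\dots,v_g$. For $j=1,\dots,\ell g$, write the component of $Bv_j$ orthogonal to $v_1,\dots,v_{j+g-1}$ as $a_jv_{j+g}$, where $a_j>0$ and $\|v_{j+g}\|=1$.

Let $V_i=(v_{ig+1},\dots,v_{ig+g})$. The matrix $V_\ell^\top B^\ell V_0$ is the product of the triangular matrices $V_{i+1}^\top BV_i$, so its determinant is $\prod_ja_j$. This is a lower bound for the product in the statement.

Given $\Gamma v_1,\dots,\Gamma v_{j-1}$, the vectors $v_1,\dots,v_{j+g-1}$ are determined and $\Gamma v_j$ is $N(0,I/n)$. After we project out these vectors, $F$ retains at least $\nu=\lceil u/2\rceil$ singular values not smaller than $s_u(F)$. So $\xi_j=na_j^2/s_u(F)^2$ conditionally dominates a $\chi^2_\nu$ variable. By Stirling's formula, $\mathbb E(\chi_\nu^2)^{-\nu/4}\le(c_1/\nu)^{\nu/4}$ for an absolute $c_1$. Markov's inequality applied to $\prod_j\xi_j^{-\nu/4}$ gives
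$$\mathbb P\Big(\prod_j\xi_j\le(\nu/(ec_1))^{\ell g}\Big)\le e^{-\ell g\nu/4}.\qquad∎$$

### 3.3 Eigenvalues in a half-plane

For $F=I$, large deviations of the spectrum at speed $n^2$ are known [2]. We need a bound that is uniform in $F$.

**Lemma 7.** *Let $n\ge4$ be even, $\Lambda\ge\log n$, and $h\ge1$. Let $\Omega$ be the event that $\operatorname{cond}(F\Gamma)\le e^\Lambda$ and that, for some $\zeta>0$, all eigenvalues of $F\Gamma$ have real part at least $-\zeta$ while at least $h$ of them have modulus at least $15\zeta$. Then*
$$\mathbb P(\Omega)\le\exp\big(-ch^2/\Lambda+O(n\Lambda)\big).$$

*Proof. Step 1: an integration formula.* Call a chain of subspaces of dimensions $2,4,\dots,n$ a flag. Almost surely $B=F\Gamma$ has distinct eigenvalues. Its invariant flags then correspond to the ordered partitions of its spectrum into pairs closed under conjugation. There are at most $n!$ of them.

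For each flag choose, measurably, an adapted orthogonal matrix $O$. If the flag is invariant, then $N=O^\top BO$ is block upper triangular with $2\times2$ diagonal blocks $Z=(Z_1,\dots,Z_{n/2})$. As for the real Schur decomposition [8], the map $(\text{flag},N)\mapsto B$ has Jacobian
$$J(Z)=\prod_{a<b}\ \prod_{\lambda\in\operatorname{spec}Z_a,\ \lambda'\in\operatorname{spec}Z_b}|\lambda-\lambda'|.$$
Indeed, $O^\top dB\,O=dN+\Theta N-N\Theta$ with $\Theta=O^\top dO$. The induced map on the strictly lower blocks is triangular, with diagonal parts $\Theta_{ba}\mapsto\Theta_{ba}Z_a-Z_b\Theta_{ba}$.

Let $R$ be the triangular factor in the QR decomposition of $F^{-1}O$. The density of $B$ is proportional to $\exp(-n\|RN\|_F^2/2)$. The map $N\mapsto RN$ is a linear bijection of the block upper triangular matrices, and it sends $Z_a$ to $R_aZ_a$, where $R_a$ is a diagonal block of $R$. Integrating out the other blocks leaves a multiple of $\prod_a\exp(-n\|R_aZ_a\|_F^2/2)$. By the area formula, there is therefore a measure $\mu$ such that
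$$\mathbb E\sum_{\text{invariant flags}}f(Z)=\int fJ\,d\mu\qquad(f\ge0),$$
and $\mu$ is invariant under $Z_a\mapsto Z_aO_a$ for all orthogonal $2\times2$ matrices $O_a$. Let $\bar J$ be the Haar average of $J$ under these maps. Then
$$\int\bar J\,d\mu=\int J\,d\mu\le n!.\tag{4}$$

On $\Omega$, choose a flag in which the real eigenvalues are paired consecutively in order of modulus. Note that $\operatorname{cond}(Z_a)\le\operatorname{cond}(B)\le e^\Lambda$. By (4), it suffices to prove for this flag that
$$J\le\bar J\exp\big(-ch^2/\Lambda+O(n\Lambda)\big).\tag{5}$$
Put $r_a=|\det Z_a|^{1/2}$ and $J_0=\prod_{a<b}\max\{r_a,r_b\}^4$.

*Step 2: a lower bound for $\bar J$.* With probability $1/2$ we have $\det(Z_aO_a)=r_a^2$. The trace is then $\tau_a\cos\varphi$, where $\varphi$ is uniform and $\tau_a=\sigma_1(Z_a)+\sigma_2(Z_a)\in[2r_a,2r_ae^\Lambda]$. The eigenvalues are $r_ae^{\pm i\theta}$ when $\tau_a\cos\varphi=2r_a\cos\theta$. So they take this form with density at least $e^{-\Lambda}\sin\theta/(2\pi)$ in $\theta\in(0,\pi)$.

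The mean of $\log|re^{i\theta}-\lambda|$ over the circle is $\log\max\{r,|\lambda|\}$, and the mean of $\log\sin\theta$ over $(0,\pi)$ is $-\log2$. Jensen's inequality for independent uniform angles now gives
$$\bar J\ge(e^{-\Lambda}/4)^{n/2}J_0.\tag{6}$$

*Step 3: an upper bound for $J$.* Write the eigenvalues as $\lambda_j=e^{t_j+i\theta_j}$. The $t_j$ lie in an interval of length $\Lambda$. We have
$$|\lambda_j-\lambda_l|=e^{\max\{t_j,t_l\}}|1-w_{jl}|,\qquad w_{jl}=e^{-|t_j-t_l|+i(\theta_j-\theta_l)}.$$
By the choice of pairing, replacing each $t_j$ by the value $\log r_a$ of its block moves these numbers by at most $\Lambda$ in total. So the factors $e^{\max\{t_j,t_l\}}$ contribute at most $J_0e^{n\Lambda}$ to $J$.

Let $\rho=1-1/n$. For $|w|\le1$ we have $|1-\rho w|\ge1/n$ and
$$|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0.$$
Replace $w_{jl}$ by $\rho w_{jl}$, add the $2n$ ordered pairs $(j,l)$ lying in a common block, and expand the logarithm. This gives
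$$\log\frac J{J_0}\le O(n\Lambda)-\sum_{\nu\ge1}\frac{\rho^\nu}{2\nu}E_\nu,\qquad E_\nu=\sum_{j,l}e^{-\nu|t_j-t_l|}\cos\nu(\theta_j-\theta_l).\tag{7}$$
The function $e^{-\nu|s-t|}/(2\nu)$ is the reproducing kernel for the squared norm $\int(f'^2+\nu^2f^2)$ on $H^1(\mathbb R)$. Hence $E_\nu\ge0$, and the Cauchy–Schwarz inequality gives
$$\Big(\sum_jf(t_j)\cos\nu\theta_j\Big)^2\le\frac{E_\nu}{2\nu}\int(f'^2+\nu^2f^2).\tag{8}$$

Let $f=1$ on the smallest interval containing all $t_j\ge\log(15\zeta)$, and let $f$ decrease linearly to zero within distance 1 of it. For $\nu=1,2$ the integral in (8) is $O(\Lambda)$. If $f(t_j)>0$, then $|\lambda_j|\ge5\zeta$, so $\cos\theta_j\ge-1/5$ and
$$\cos\theta_j-\tfrac12\cos2\theta_j=\tfrac12+\cos\theta_j-\cos^2\theta_j\ge\tfrac14.$$
Thus $\sum_jf(t_j)(\cos\theta_j-\frac12\cos2\theta_j)\ge h/4$, and (8) yields $E_1+E_2\ge ch^2/\Lambda$. Together with (6) and (7), this proves (5). ∎

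## 4 The lower bounds

We assume (1) from now on. In particular $n\ge L^{40}$, and $L$ exceeds any given constant once $n$ is large. Put
$$n_j=n/L^j,\qquad w=n_{17}.$$
Probabilities written as $1-o(1)$ tend to one as $n\to\infty$, uniformly in all other data.

### 4.1 The coefficient matrix

Let $\Gamma_1,\Gamma_2$ be independent copies of $\Gamma$. Obtain $\widehat\Gamma_i$ from $\Gamma_i$ by raising all singular values below $1/(4L^{18})$ to that value. Let $D$ be diagonal, with $\lfloor n_1\rfloor+1$ entries equal to 1 and the others equal to $L^{37}/\kappa$. Define
$$A=\widehat\Gamma_1D\widehat\Gamma_2,\qquad A_0=\Gamma_1D\Gamma_2.\tag{9}$$

Let $r=\lceil n_{18}\rceil$. By Lemma 1(c), with probability $1-o(1)$ we have $\|\Gamma_i\|\le3$, $\|\Gamma_i^{-1}\|\le n^2$, and $\sigma_{n-r}(\Gamma_i)\ge r/(4n)$. For the last bound, use $n-r$ columns and $t=r/(4\sqrt n)$. Then at most $r$ singular values of each factor are changed, and
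$$\begin{gathered}\|A\|,\|A_0\|\le9,\qquad \|A^{-1}\|\le\kappa/9,\qquad\|A_0^{-1}\|\le e^{4L},\\ \operatorname{rank}(A-A_0)\le3n_{18},\qquad s_{2n_1}(A)\lesssim1/\kappa.\end{gathered}\tag{10}$$

### 4.2 Uniform estimates

Fix a set $\mathcal V$ of at most $e^{74L}$ vectors that contains the columns of $I$. We define two families of matrices.

- $\mathcal F$ consists of the matrices $Y_1+R$, where $Y_1$ is a linear combination of at most $wn$ matrices $uv^\top$ with $u,v\in\mathcal V$, and $\operatorname{rank}R\le12w$.
- $\mathcal C$ consists of the finite sums $\sum_iy_iy_i^\top$, where each $y_i$ is a linear combination of at most $n_{40}$ vectors of $\mathcal V$.

**Lemma 8.** *Let $\eta=e^{-10L}$. The set $\{Y\in\mathcal F:\|Y\|\le e^{12L}\}$ contains an $\eta$-net of size $\exp(O(n^2/L^{16}))$. The set of matrices $W(I+W)^{-1}$, where $W\in\mathcal C$ has at most $4n$ summands, contains an $\eta$-net of size $\exp(O(n^2/L^{39}))$.*

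*Proof.* Let $\nu=nw$ in the first case and $\nu=nn_{40}$ in the second. There are $e^{O(\nu L)}$ ways to choose the vectors of $\mathcal V$ that occur. For each choice, the entries are ratios of polynomials of degree at most $2n$ in $O(\nu)$ real parameters, with positive denominators.

Compare every entry with every multiple of $\eta/n$ in $[-e^{12L},e^{12L}]$. This involves $e^{O(L)}$ polynomials, so Lemma 1(b) allows $e^{O(\nu L)}$ outcomes. Two matrices of the set with the same outcome differ by at most $\eta$ in norm. Keep one matrix for each outcome. ∎

**Lemma 9.** *With probability $1-o(1)$, for all $W,\Sigma\in\mathcal C$ and $t\in\{n_1,n_4,n_{17}\}$,*
$$s_t(W^{1/2})\,s_t(\Sigma^{1/2})\le L^{18}s_{t/L}(W^{1/2}A\Sigma^{1/2}).$$

*Proof.* We may assume that the left side is nonzero and scale so that $s_t(W)=s_t(\Sigma)=9$. Let $W'$ be the matrix given by Lemma 1(a), and put $\Phi=W'(I+W')^{-1}$. Then $\Phi^2\preceq W$ and $s_t(\Phi)\ge1/2$. Define $\Psi$ from $\Sigma$ in the same way. By (10),
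$$s_{t/L}(W^{1/2}A\Sigma^{1/2})\ge s_{t/L}(\Phi A\Psi)\ge s_{t/10^4}(\Phi A_0\Psi).$$

Consider fixed points $\Phi_0,\Psi_0$ of the second net with $s_t(\Phi_0),s_t(\Psi_0)\ge1/4$. Since $s_t(D)=1$, two applications of Lemma 5 give
$$s_{t/10^4}(\Phi_0\Gamma_1D\Gamma_2\Psi_0)\ge t/(320n),$$
except with probability $4\exp(-cn^2/L^{34})$. By Lemma 8, this holds for all such pairs with probability $1-o(1)$. Passing from the net to $\Phi,\Psi$ costs at most $18\eta\le t/(640n)$. Finally, $9\cdot640\,n/t\le L^{18}$. ∎

The next lemma is the spectral form of rigidity described in the introduction.

**Lemma 10.** *With probability $1-o(1)$, the following holds for all $Y\in\mathcal F$, all $H$ with $\operatorname{cond}(H)\le e^{7L}$, and all $\zeta\in[e^{-2L},1]$. If $B=HYA_0H^{-1}$ satisfies $\|B\|\le4$ and $B+B^\top\succeq-2\zeta I$, then*
$$s_{n_6}(B)\lesssim\zeta\qquad\text{and}\qquad s_{n_3}(Y)\lesssim\zeta.$$

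*Proof.* Take the first net of Lemma 8, and raise the singular values of each point to at least $\eta$. For a resulting point $Y_0$, put $F=Y_0\Gamma_1D$. We apply:

- Lemma 5 to $\Gamma_1$ with $t=n_3$, which gives $s_{n_3}(Y_0)\lesssim s_{n_4}(F)$;
- Lemma 6 to $F\Gamma_2$, conditionally on $\Gamma_1$, with $u=n_4$, $\ell=L$, and $g=\lfloor n_6\rfloor+1$;
- Lemma 7 to $F\Gamma_2$, conditionally on $\Gamma_1$, with $h=n_7$ and $\Lambda=27L$.

The total failure probability is at most $\exp(-cn^2/L^{15})$. So with probability $1-o(1)$, (10) holds and none of these estimates fails at any point of the net.

Now let $Y,H,\zeta$ be as in the statement. By (10), $\|Y\|\le e^{12L}$, so some $Y_0$ is within $2\eta$ of $Y$. Put $B_0=HY_0A_0H^{-1}$. Then
$$\|B-B_0\|\le18\eta e^{7L}\le\zeta,\qquad B_0+B_0^\top\succeq-4\zeta I.$$
The eigenvalues of $Y_0A_0$ therefore have real parts at least $-2\zeta$. Also $\operatorname{cond}(Y_0A_0)\le e^{27L}$. Hence fewer than $h$ eigenvalues have modulus at least $30\zeta$.

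Let $\omega=\zeta n/h=\zeta L^7$. We have
$$(I+B_0/\omega)^\top(I+B_0/\omega)\succeq(1-4h/n)I+B_0^\top B_0/\omega^2.$$
Taking determinants gives
$$(1-4h/n)^n\prod_{i\le g}\frac{\sigma_i(B_0)^2}{\omega^2}\le(1+30h/n)^{2n}(1+5/\omega)^{2h}=e^{O(hL)}.$$
Since $g\ge hL$, we obtain $\prod_{i\le g}\sigma_i(B_0)\le(O(\omega))^g$. In particular $\sigma_g(B_0)=O(\omega)$, which proves the first assertion.

The product of the $g$ largest singular values is submultiplicative. Therefore
$$\big(cL^{-2}s_{n_4}(F)\big)^{Lg}\le\prod_{i\le g}\sigma_i(H^{-1}B_0^LH)\le e^{7Lg}(O(\omega))^{Lg}.$$
Thus $s_{n_4}(F)\lesssim\zeta$, and $s_{n_3}(Y)\le s_{n_3}(Y_0)+2\eta\lesssim\zeta$. ∎

We call $\mathcal V$ *good* for $(\Gamma_1,\Gamma_2)$ if (10) and the conclusions of Lemmas 9 and 10 hold.

### 4.3 A bound on the mean step

We now show that contraction forces the mean step to be small in almost every direction.

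**Theorem 11.** *Let $\mathcal V$ be good. Let $G=TKS^\top$ take finitely many values, with the $p$ columns of $S$ and the $q$ columns of $T$ in $\mathcal V$. Suppose that (3) holds with $X\succ0$, with $\Pi$ of corank at most $d$, and with $\delta\ge e^{-3L}$. Then*
$$s_{2n_3}(\mathbb E[G])\lesssim\varepsilon.$$
*Moreover, there are a spectral projector $P$ of $X$, of corank at most $4w$, and a matrix $H\succ0$ such that $HP=PH=X^{1/2}P$ and $\operatorname{cond}(H)\le e^{7L}$.*

*Proof. Step 1: normalization.* Put
$$M=\mathbb E[G],\qquad W=\mathbb E[G^\top XG]+\eta_1I,\qquad\Sigma=\mathbb E[GW^{-1}G^\top]+\eta_2I,$$
with $\eta_1,\eta_2>0$. Then $W,\Sigma\in\mathcal C$, $W\succeq M^\top XM$, and $\Sigma\succeq MW^{-1}M^\top$. Define
$$B=X^{1/2}MAX^{-1/2},\qquad V=W^{1/2}AX^{-1/2},\qquad U=X^{1/2}\Sigma^{1/2},$$
so that $VU=W^{1/2}A\Sigma^{1/2}$. Note that
$$\operatorname{tr}\big(X\,\mathbb E[GW^{-1}G^\top]\big)=\operatorname{tr}\big(W^{-1}\mathbb E[G^\top XG]\big)\le n.$$
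For small $\eta_1$ and $\eta_2$, this and (3) give
$$\|U\|_F^2\le2n,\qquad\Pi(B+B^\top)\Pi\succeq\tfrac\delta2\Pi+\Pi V^\top V\Pi.\tag{11}$$

Let $y\in\operatorname{ran}\Pi$ be a unit vector. The lower bounds on $W$ and $\Sigma$ imply $\|By\|\le\|Vy\|$ and $y^\top By\le\|U^\top y\|\|Vy\|$. With (11), we get $\delta/4\le\|Vy\|\le2$ and $\|U^\top y\|\ge\delta/8$. Hence
$$\|B\Pi\|\le\|V\Pi\|\le2,\qquad s_d(V^{-1})\le4/\delta,\qquad s_d(U^{-1})\le8/\delta.$$

*Step 2: conditioning of $X$.* We have $X^{1/2}=V^{-1}W^{1/2}A$ and $X^{-1/2}=\Sigma^{1/2}U^{-1}$. Also $s_d(VU)\le2\sqrt{2n}$. Lemma 9 with $t=w$ gives
$$s_{2w}(X^{1/2})\,s_{2w}(X^{-1/2})\le288\,\delta^{-2}L^{18}s_{n_{18}}(VU)\le e^{7L}.$$
Obtain $H$ by clipping the eigenvalues of $X^{1/2}$ to the interval $[1/s_{2w}(X^{-1/2}),\,s_{2w}(X^{1/2})]$. Let $P$ project onto the unchanged eigenspaces. This proves the second assertion.

*Step 3: subsampling.* We use Maurey's empirical method [12]. Let $Y_1$ be the average of $N=\lfloor wn/(pq)\rfloor$ independent copies of $G$, and put
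$$\Xi=\Sigma^{-1/2}(M-Y_1)W^{-1/2}.$$
Since $\mathbb E\|\Sigma^{-1/2}GW^{-1/2}\|_F^2\le n$, we can fix a realization with $\|\Xi\|_F^2\le n/N$. Let $\zeta=L^{52}\varepsilon$, which lies in $[e^{-2L},1]$. Then
$$s_w(\Xi)^2\le\frac n{Nw}\le\zeta,\qquad s_{2w}(U\Xi)^2\le\frac{2n^2}{Nw^2}\le\zeta.$$

Write $U\Xi=R+\Delta$ with $\operatorname{rank}R\le2w$ and $\|\Delta\|^2\le\zeta$. Put
$$B_1=\Pi(B-\Delta V)\Pi,\qquad B_2=PB_1P.$$
From (11) and $\Delta V+V^\top\Delta^\top\preceq\frac12V^\top V+2\zeta I$, we obtain
$$\|B_1\|\le4,\qquad B_1+B_1^\top\succeq\tfrac12\Pi V^\top V\Pi-2\zeta I.\tag{12}$$

We have $B-\Delta V=X^{1/2}Y_1AX^{-1/2}+RV$. So $H^{-1}B_2H=PX^{-1/2}B_1X^{1/2}P$ differs from $Y_1A$ by a matrix of rank at most $2w+2d+8w$. By (10), the matrix
$$Y=H^{-1}B_2HA_0^{-1}$$
differs from $Y_1$ by rank at most $12w$. As $Y_1$ is a combination of at most $Npq\le wn$ matrices $uv^\top$ with $u,v\in\mathcal V$, we have $Y\in\mathcal F$. By (12), Lemma 10 applies to $B_2$ and gives
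$$s_{n_6+8w}(B_1)\lesssim\zeta,\qquad s_{n_3+12w}(Y_1)\lesssim\zeta.\tag{13}$$

*Step 4: the sampling error.* By (12) and (13), $s_{3n_6}(V)^2\lesssim\zeta$. Since $s_w(U)^2\le2L^{17}$, it follows that $s_{n_5}(VU)\lesssim\sqrt\zeta$. Lemma 9 with $t=n_4$ then gives
$$s_{n_4}(W^{1/2})\,s_{n_4}(\Sigma^{1/2})\lesssim\sqrt\zeta.$$
As $M-Y_1=\Sigma^{1/2}\Xi W^{1/2}$, we obtain $s_{3n_4}(M-Y_1)\lesssim\zeta$. Together with (13), this yields $s_{2n_3}(M)\lesssim\zeta\lesssim\varepsilon$. ∎

### 4.4 The main theorem

**Theorem 12.** *There is an absolute constant $c_0$ with the following property. Fix a distribution $\mathcal D$ on lists of $m$ vectors, assume (1), and draw $A$ as in (9). With probability $1-o(1)$, we have $\operatorname{cond}(A)\le\kappa$, and every rate $\delta_0$ of every $(p,q,d)$-algorithm over $\mathcal D$ satisfies*
$$\delta_0\le L^{c_0}\frac{pq}{n^2\kappa}.$$
*If the algorithm is of Landweber type, then*
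$$\delta_0\le L^{c_0}\frac{pq}{n^2\kappa^2}.$$
*The same matrix serves for all $p,q,d$ allowed by (1).*

*Proof. Step 1: choice of $A$.* Let $N_0=\lceil e^{72L}\rceil$. Let $\mathcal V$ consist of the columns of $I$ and the vectors in $N_0$ independent lists from $\mathcal D$. Every realization of $\mathcal V$ is good with probability $1-o(1)$ over $(\Gamma_1,\Gamma_2)$. Being good is a semialgebraic condition, hence jointly measurable.

By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the pair $(\Gamma_1,\Gamma_2)$ is such that $\mathcal V$ is good with probability at least $3/4$. Fix such a pair. Then (10) holds, so $\operatorname{cond}(A)\le\kappa$.

*Step 2: reduction to finitely many steps.* Consider an algorithm with rate $\delta_0$. We may assume $\delta_0\ge\varepsilon/\kappa^2\ge e^{-2L}$. Put $\delta=\delta_0/4$. Lemma 4 gives $X$ and $\Pi$ for which (3) holds with $2\delta$ in place of $\delta$. Write
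$$M=\mathbb E[G],\qquad B=X^{1/2}MAX^{-1/2},\qquad B_G=X^{1/2}GAX^{-1/2}\Pi.$$
By (3), $\mathbb E\|B_G\|_F^2\le4n$.

Replace $G$ by zero whenever $\|B_G\|_F>e^{12L}$. This changes $\mathbb E[B_G]$ by at most $4ne^{-12L}$ in norm. It increases $\mathbb E[(\Pi-B_G)^\top(\Pi-B_G)]$ by at most $4ne^{-24L}I$.

Draw $N_0$ independent truncated steps together with their lists. By Chebyshev's inequality, with probability at least $1/2$ the empirical versions of both means are within $8e^{-12L}$ of the truncated means. So we can fix a realization for which this holds and $\mathcal V$ is good. Let $\widehat G$ be uniform on these steps, with mean $\widehat M$. It satisfies (3) with $\delta\ge e^{-3L}$, and
$$\|X^{1/2}(M-\widehat M)AX^{-1/2}\Pi\|\le e^{-10L}.\tag{14}$$

Apply Theorem 11 to $\widehat G$, and take the resulting $P$ and $H$. The matrices $X^{\pm1/2}-H^{\pm1}$ have rank at most $4w$. So (14) gives $s_{9w}((M-\widehat M)A)\le e^{-3L}$, and hence $s_{9w}(M-\widehat M)\le e^{-2L}\le\varepsilon$. We conclude that
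$$s_{n_2}(M)\lesssim\varepsilon.\tag{15}$$

*Step 3: a determinant estimate.* Let $\Pi'$ be the orthogonal projector onto $\operatorname{ran}\Pi\cap\operatorname{ran}P$, and put
$$B_3=\Pi'B\Pi'+I-\Pi'.$$
Inequality (3) for the original $G$ gives $B_3+B_3^\top\succeq2\delta I$ and $\|B_3\|\le2$. Thus $Z=H^{-1}B_3H$ satisfies $|\det Z|\ge\delta^n$ and $\|Z\|\le2e^{7L}$. It differs from $MA$ by a matrix of rank $O(w)$, which is at most $n_1$.

Let $\theta=\max\{s_{3n_1}(MA),e^{-2L}\}$. Then $s_{4n_1}(Z)\le\theta$, so
$$\delta^n\le|\det Z|\le\theta^n(2e^{9L})^{4n/L}.$$
Therefore $\delta=O(\theta)$. By (10) and (15),
$$s_{3n_1}(MA)\le s_{n_2}(M)\,s_{2n_1}(A)\lesssim\varepsilon/\kappa,$$
which proves the first bound.

Now let $M=\alpha A^\top$. Lemma 9 with $W=\Sigma=I$ and $t=n_1$ gives $s_{n_2}(A)\ge L^{-18}$. So (15) implies $|\alpha|\lesssim\varepsilon$, and
$$s_{3n_1}(MA)=|\alpha|\,s_{3n_1}(A)^2\lesssim\varepsilon/\kappa^2.$$
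This proves the second bound. ∎

**Remark 13.** For $d=0$ the bounds hold at every iteration. The numbers
$$a_k=\max_{\|x^0-A^{-1}b\|=1}\mathbb E\|x^k-A^{-1}b\|^2$$
are submultiplicative. If $\bar\delta<1$ is the relevant bound in Theorem 12, then $a_k\ge(1-\bar\delta)^k$ for all $k$, since otherwise the algorithm would have a rate above $\bar\delta$.

**Remark 14.** Some restrictions on $d$, on the block sizes, and on the lists are necessary. Remark 3 treats $d=n$. For $q=n$, the step $G=A^{-1}P_{\mathcal I}$ has every rate below $p/n$. If $T$ may be the transpose of the sampled row of $A$, then the randomized Kaczmarz algorithm has $p=q=1$ and rate $1/(n\kappa^2)$ [16].

## 5 Concluding remarks

Under (1), and for sampling vectors selected from lists independent of $A$, we have determined the worst-case mean square rate of stationary doubly stochastic block iterations up to polylogarithmic factors. Within the DSBI framework, uniform independent sampling is optimal in this sense. Arbitrary block solves can save one factor of $\kappa$ but cannot improve the factor $n^2/(pq)$. In the worst case, an auxiliary vector gives more than a polylogarithmic gain only when its length is within a polylogarithmic factor of $n$ or larger. The extended algorithms of [7] do use an auxiliary vector of full length.

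We have not optimized the powers of $L$, so the results are asymptotic and give no numerical bound at practical sizes. They do not cover time-dependent or adaptive sampling, or momentum, which stores a vector of length $n$.
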